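\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\cQ}{\mathcal Q}
\newcommand{\cC}{\mathcal C}
\newcommand{\cA}{\mathcal A}
\newcommand{\FF}{\mathbb F}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Leb}{\mathrm{Leb}}
\DeclareMathOperator*{\avg}{avg}

\title{How far are $k$-increasing quasi-copulas from copulas?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 62H05; Secondary 60E05, 05D40, 90C05.}
\keywords{quasi-copula, $k$-increasing function, uniform distance, mass distribution, compatibility of margins}

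\begin{document}

\begin{abstract}
The $k$-increasing $d$-quasi-copulas form a chain of classes leading from quasi-copulas ($k=1$) to copulas ($k=d$). We determine how large $k$ must be for every member of the class to be uniformly close to a copula. For all $k<d$, the largest distance to the nearest copula is of order $(1-k/d)^2$, up to a factor polylogarithmic in $d/(d-k)$. In particular, it tends to zero if and only if $k/d\to1$. The distance never exceeds the solution $\kappa=0.5430\ldots$ of $e^{-1/\kappa}=2-1/\kappa$, and it tends to $\kappa$ if and only if $k/d\to0$.
\end{abstract}

\maketitle

\section{Introduction}

Quasi-copulas, introduced by Alsina, Nelsen and Schweizer \cite{ANS}, appear whenever one takes pointwise bounds of a set of copulas. They may give negative mass to a box, so in general they do not describe a random vector. It is natural to ask how serious this failure is, and how much positivity has to be added to repair it.

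The failure has mostly been measured by volumes of boxes. The extreme volumes were found by Nelsen et al.\ \cite{NQRU} for $d=2$, by De Baets et al.\ \cite{DDU} for $d=3$ and by \'Ubeda-Flores \cite{UF} for $d=4$. The general case is Open Problem 5 of the survey \cite{AMD20}. It was computed up to $d=17$ by Bel\v sak et al.\ \cite{BOVZ} and solved by Omladi\v c, Vuk and Zalar \cite{OVZ}. The defect functions of Dibala et al.\ \cite{DSMK} are also built from negative volumes. A scale for added positivity was proposed by Arias-Garc\'ia, Mesiar and De Baets \cite{AMD17}, who require all $k$-dimensional sections of a quasi-copula to be $k$-increasing. The last section of \cite{OVZ} asks what role the size of $k$ relative to $d$ plays in the gap between quasi-copulas and copulas, and proposes to study it through extreme volumes; see also \cite{OVZ2}.

Extreme volumes do not tell us whether a quasi-copula can be replaced by a probability model with nearly the same values. In this paper we therefore measure the gap directly, by the uniform distance to the nearest copula. We are not aware of earlier estimates of this distance in terms of $k$ and $d$. It turns out to be governed by the ratio $k/d$. A $k$-increasing $d$-quasi-copula is always within $4(1-k/d)^2$ of a copula, and this is sharp up to logarithms for all $k<d$. Thus no fixed proportion $k/d<1$ makes the gap vanish in high dimension. At the other end of the scale, if $k=o(d)$, the worst case is asymptotically as bad as for unrestricted quasi-copulas, and we find its exact limit.

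Several of our tools come from complexity theory. The upper bounds use a greedy partition of the cube. A similar greedy rule is used for decision trees with few zero answers by Knop et al.\ \cite{KLMY}. The lower bounds start from the locally consistent random linear systems of Grigoriev \cite{Gri}, Schoenebeck \cite{Sch} and Tulsiani \cite{Tul}. The two families of sets in Section \ref{sec:kappa} are modelled on reductions in \cite{Fei02,BCGVZ} and \cite{Fei98}, and the graph in Section \ref{sec:rate} is the conflict graph of \cite{FGLSS}. These systems are consistent only on a small proportion of the variables. The main new step is an encoding that raises this proportion to $1-\varepsilon$, remains positive when all other coordinates are confined to arbitrary initial intervals, and loses only a factor of about $\varepsilon^2$. It borrows the sharing of variables along an expander from Razborov \cite{Raz}, and the expansion of a likelihood into nonnegative functions of few variables from G\"o\"os et al.\ \cite{GLMWZ}. For resolution proofs, consistency on nearly all variables was obtained by Beck and Impagliazzo \cite{BI}. We prove everything we need, apart from the minimax theorem and standard tail bounds.

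Section \ref{sec:main} contains the statements and Section \ref{sec:prelim} three preliminary lemmas. The upper bounds are proved in Section \ref{sec:upper}. In Section \ref{sec:basic} we construct the linear system (Proposition \ref{prop:system}) that is used for the lower bounds in Sections \ref{sec:kappa} and \ref{sec:rate}. Section \ref{sec:remaining} treats the values of $k$ very close to $d$, which need a separate construction.

\section{Statements of the main theorems}\label{sec:main}

Let $d\ge2$ and $[d]=\{1,\dots,d\}$. A function $H:[0,1]^d\to\mathbb R$ is \emph{grounded} if it vanishes whenever one coordinate is $0$. Its \emph{margins} are $H_i(t)=H(1,\dots,1,t,1,\dots,1)$. A \emph{$d$-quasi-copula} is a grounded function $Q$ with $Q_i(t)=t$ that is nondecreasing in each variable and satisfies $|Q(u)-Q(v)|\le\sum_i|u_i-v_i|$. Every quasi-copula lies between
$$W(u)=\Big(1-\sum_i(1-u_i)\Big)_+\qquad\text{and}\qquad M(u)=\min_iu_i .$$

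A \emph{box} is a set $B=\prod_i(a_i,b_i]$ with $0\le a_i<b_i\le1$. Its \emph{order} is the number of indices with $a_i>0$. The volume $V_H(B)$ is the usual alternating sum of the values of $H$ at the vertices of $B$. It is finitely additive in $B$, and $V_H(\emptyset)=0$. A grounded function $H$ is \emph{$k$-increasing} if
$$V_H(B)\ge0\quad\text{for every box $B$ of order at most $k$.}$$
Because $H$ is grounded, this says precisely that every section obtained by fixing $d-k$ variables gives nonnegative volume to all $k$-dimensional boxes, which is the definition in \cite{AMD17}. Let $\cQ_{d,k}$ be the set of $k$-increasing $d$-quasi-copulas. Then $\cQ_{d,1}$ consists of all quasi-copulas, and $\cC_d:=\cQ_{d,d}$ is the set of copulas. We study
$$\delta(d,k):=\sup_{Q\in\cQ_{d,k}}\ \min_{C\in\cC_d}\ \max_{u\in[0,1]^d}|Q(u)-C(u)|.$$
The minimum exists since $\cC_d$ is compact. We define $\delta_2(d,k)$ in the same way, but with $u$ restricted to points with at most two coordinates different from $1$. So $\delta_2$ compares only the bivariate margins.

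\begin{theorem}\label{thm:rate}
There is an absolute constant $c>0$ such that for all $1\le k<d$, with $\varepsilon=1-k/d$,
$$\frac{c\,\varepsilon^2}{\log^6(2/\varepsilon)}\le\delta_2(d,k)\le\delta(d,k)\le\frac{(d-k)(d-k+1)}{d(d-1)}\le4\varepsilon^2 .$$
\end{theorem}

Let $\kappa=0.54306\ldots$ be the unique positive solution of
\begin{equation}\label{eq:kappa}
e^{-1/\kappa}=2-1/\kappa .
\end{equation}

\begin{theorem}\label{thm:kappa}\leavevmode
\begin{enumerate}
\item In every dimension there is a copula $C_*$ within distance $\kappa$ of all quasi-copulas, so $\delta(d,k)\le\kappa$. Moreover, for $2\le k\le d$,
$$\delta(d,k)\le\kappa\,\frac{(d-k+1)(d-k+2)}{d(d-1)} .$$
\item For every $\zeta>0$ there are $\alpha>0$ and $d_0$ such that $\delta(d,k)\ge\kappa-\zeta$ whenever $d\ge d_0$ and $k\le\alpha d$.
\end{enumerate}
\end{theorem}

The two theorems immediately give the following.

\begin{corollary}
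Let $1\le k_d\le d$. As $d\to\infty$,
$$\delta(d,k_d)\to0\iff k_d/d\to1,\qquad\qquad\delta(d,k_d)\to\kappa\iff k_d/d\to0 .$$
In particular, the Hausdorff distance between the sets of $d$-quasi-copulas and $d$-copulas tends to $\kappa$.
\end{corollary}

\begin{example}
Let $d=100$. Every $50$-increasing quasi-copula is within $0.146$ of a copula, every $90$-increasing one is within $0.0073$, and every $99$-increasing one is within $0.00021$.
\end{example}

\begin{remark}\leavevmode
\begin{enumerate}
\item A box of volume $-w$ shows that the distance to $\cC_d$ is at least $2^{-d}w$. The extreme volumes in \cite{OVZ} are $O(2^d/\sqrt d)$, so this bound tends to zero even for $k=1$. Nor is $W$ extremal in high dimension, since it is within $1/e<\kappa$ of the product copula.
\item The $k$-variate margins of $Q\in\cQ_{d,k}$ form a consistent family of copulas. So Theorem \ref{thm:rate} gives consistent copulas on all sets of $(1-\varepsilon)d$ coordinates such that every $d$-copula misses one of their bivariate margins by at least $c\varepsilon^2/\log^6(2/\varepsilon)$, however large $d$ is.
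\end{enumerate}
\end{remark}

\section{Towards the proofs of Theorems \ref{thm:rate} and \ref{thm:kappa}}\label{sec:prelim}

\subsection{Preliminaries}
If $Z$ is a sum of $n$ independent $\{0,1\}$-valued random variables and $t\ge0$, the Hoeffding and Chernoff bounds state that
\begin{equation}\label{eq:tails}
\PP(Z\ge\EE Z+t)\le e^{-2t^2/n},\qquad\PP(Z\le\tfrac12\EE Z)\le e^{-\EE Z/8}.
\end{equation}
The second bound also holds for sums of independent hypergeometric variables, because their exponential moments are at most those of the corresponding binomial variables \cite[Theorem 4]{Hoe}.

\begin{lemma}\label{lem:basic}\leavevmode
\begin{enumerate}
\item A grounded $2$-increasing function $H$ is nondecreasing in each variable and satisfies $|H(u)-H(v)|\le\sum_i|H_i(u_i)-H_i(v_i)|$. If $H_i(t)=t$ for all $i$, it is a quasi-copula.
\item Both $\delta(d,k)$ and $\delta_2(d,k)$ are nonincreasing in $k$ and nondecreasing in $d$.
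\end{enumerate}
\end{lemma}

\begin{proof}
Boxes of order at most one give monotonicity. Boxes of order at most two show that an increment in one variable is nondecreasing in each of the others, so it is at most the increment of the margin. This proves (1). Monotonicity in $k$ is clear. If $Q\in\cQ_{d,k}$, then $Q(u)u_{d+1}$ belongs to $\cQ_{d+1,k}$. Setting $u_{d+1}=1$ in a copula that approximates it gives a copula that approximates $Q$ at least as well.
\end{proof}

\subsection{Two ways to construct $k$-increasing quasi-copulas}
For a function $f$ on the subsets of $[d]$ and disjoint $S,T\subseteq[d]$, put $\Delta_Sf(T)=\sum_{J\subseteq S}(-1)^{|J|}f(T\cup J)$.

\begin{lemma}\label{lem:set}
Let $k\ge2$. Suppose that $f(\emptyset)=1$, that $a_i:=f(\{i\})\in(0,1)$ for all $i$, and that $\Delta_Sf(T)\ge0$ for all disjoint $S,T$ with $0\le|S|\le k$. Then there is $Q\in\cQ_{d,k}$ with $Q(a^T)=f(T)$ for all $T$, where $a^T_i=a_i$ for $i\in T$ and $a_i^T=1$ otherwise.
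\end{lemma}

\begin{proof}
These values and groundedness define $Q$ on $\prod_i\{0,a_i,1\}$. Extend it multilinearly to each cell. Then $Q_i(t)=t$. In the $i$-th variable, the increment over any interval is a nonnegative combination of the increments over $(0,a_i]$ and $(a_i,1]$. The increment over an interval $(0,b]$ is also a nonnegative combination of the increments over $(0,a_i]$ and $(0,1]$. Hence the volume of a box of order at most $k$ is a nonnegative combination of numbers $\Delta_Sf(T)$ with $|S|\le k$. Now apply Lemma \ref{lem:basic}.
\end{proof}

A \emph{step sum of length at most $l$} is a function on $[0,1]^d$ of the form $\sum_jc_j\one[u_{i_j}\le t_j]$, with finitely many terms and $\sum_j|c_j|\le l$. The constant $1$ is a step sum of length at most $1$.

\begin{lemma}\label{lem:test}
Let $k\ge2$. Let $\nu$ be a signed measure on $[0,1]^d$ with bounded density and total mass one, such that $\nu(B)>0$ for all boxes of order at most $k$. Then there is a probability measure $P$ on $[0,1]^d$ such that
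$$\Big|\int\ell\ell'\,d\nu-\int\ell\ell'\,dP\Big|\le l^2\,\delta_2(d,k)$$
for every $l$ and all step sums $\ell,\ell'$ of length at most $l$.
\end{lemma}

\begin{proof}
Let $H(u)=\nu([0,u])$. Its margins are increasing homeomorphisms of $[0,1]$. By Lemma \ref{lem:basic}, the function $Q(u)=H(H_1^{-1}(u_1),\dots,H_d^{-1}(u_d))$ lies in $\cQ_{d,k}$. Choose a copula $C$ whose bivariate margins are within $\delta_2(d,k)$ of those of $Q$. Let $P$ have distribution function $C(H_1(u_1),\dots,H_d(u_d))$. Then $\nu$ and $P$ differ by at most $\delta_2(d,k)$ on each set $\{u_i\le t,\ u_j\le t'\}$. It remains to expand $\ell\ell'$.
\end{proof}

\section{The upper bounds}\label{sec:upper}

\subsection{The copula $C_*$}
With probability $1-\kappa$, let $U_1=\dots=U_d$ be uniform on $[0,1-\kappa]$. With probability $\kappa$, let $U_1,\dots,U_d$ be independent and uniform on $[1-\kappa,1]$. The distribution function $C_*$ of $U$ is a copula.

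\begin{lemma}\label{lem:centre}
Every number between $W(u)$ and $M(u)$ is within $\kappa$ of $C_*(u)$.
\end{lemma}

\begin{proof}
If $M(u)\le1-\kappa$, all the numbers involved lie in $[0,1-\kappa]$, and $1-\kappa<\kappa$. Otherwise
$$C_*(u)=1-\kappa+\kappa\prod_i\Big(1-\frac{1-u_i}{\kappa}\Big),$$
so $M(u)-C_*(u)\le\kappa$. With $x=\sum_i(1-u_i)$ we also have
$C_*(u)-W(u)\le1-\kappa+\kappa e^{-x/\kappa}-(1-x)_+$.
The right side is largest at $x=1$, where it equals $\kappa$ by \eqref{eq:kappa}.
\end{proof}

This proves the first statement of Theorem \ref{thm:kappa}(1).

\subsection{A greedy partition}
The next proposition contains the other upper bounds in both theorems. For the last inequality of Theorem \ref{thm:rate}, note that $d-k+1\le2(d-k)$ and $d-1\ge d/2$.

\begin{proposition}\label{prop:upper}
Let $(r,\theta)=(k-1,1)$, or let $k\ge2$ and $(r,\theta)=(k-2,\kappa)$. Then
$$\delta(d,k)\le\theta\binom{d-r}{2}\Big/\binom d2 .$$
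\end{proposition}

\begin{proof}
Fix $Q\in\cQ_{d,k}$ and the grid $G=\{1/n,2/n,\dots,1\}^d$. By the Lipschitz condition it is enough to approximate $Q$ on $G$ and let $n\to\infty$. The restrictions of copulas to $G$ form a compact convex set. By the minimax theorem it therefore suffices to find, for each $w:G\to\mathbb R$ with $\sum_u|w(u)|\le1$, a copula $C$ such that
\begin{equation}\label{eq:dual}
\sum_{u\in G}|w(u)|\,|Q(u)-C(u)|\le\theta\binom{d-r}{2}\Big/\binom d2 .
\end{equation}

For $S\subseteq[d]$ and $t\in G$ consider the box
$$B(S,t)=\prod_{i\in S}(t_i-1/n,t_i]\times\prod_{i\notin S}(0,t_i],$$
which has order at most $|S|$. Call $u\in G$ \emph{undecided} for $(S,t)$ if $u_i\ge t_i$ for all $i\in S$, and $u_i<t_i$ for at least two indices $i\notin S$. Let $\omega(S,t)$ be the sum of $|w(u)|$ over the undecided points.

\medskip\noindent\textbf{Claim.} The cube $(0,1]^d$ has a partition into boxes $B(S,t)$ with $|S|\le r$ and $\omega(S,t)\le\binom{d-r}{2}/\binom d2$.

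\medskip\noindent\emph{Proof of the Claim.}
Start with $S=\emptyset$ and $t=(1,\dots,1)$. Keep a box if $|S|=r$ or $\omega(S,t)=0$. Otherwise, by averaging, there is $i\notin S$ such that the undecided points with $u_i<t_i$ have total weight at least $2\omega(S,t)/(d-|S|)$. In particular $t_i\ge2/n$. Split $B(S,t)$ into $B(S\cup\{i\},t)$ and $B(S,t')$, where $t'$ is $t$ with $t_i$ lowered by $1/n$. Neither part has new undecided points, and in the first part the points with $u_i<t_i$ cease to be undecided. Thus
$$\omega(S,t')\le\omega(S,t),\qquad\omega(S\cup\{i\},t)\le\frac{d-|S|-2}{d-|S|}\,\omega(S,t).$$
By induction, $\omega(S,t)\le\binom{d-|S|}{2}/\binom d2$ throughout. The procedure stops because the grid is finite.\hfill$\blacksquare$

\medskip
For a box $B$ of the partition, put $H_B(u)=V_Q(B\cap[0,u])$ and $m_B=V_Q(B)\ge0$. Then $Q=\sum_BH_B$ and $\sum_Bm_B=1$. We have $V_{H_B}(B')=V_Q(B\cap B')$, and the order of an intersection is at most the sum of the orders. Hence $H_B$ is $(k-r)$-increasing. In particular it is nondecreasing in each variable and $0\le H_B\le m_B$.

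Discard the boxes with $m_B=0$. For the others, the margins $F_{B,i}$ of $H_B/m_B$ are continuous distribution functions. Put
$$F_B(u)=\big(F_{B,1}(u_1),\dots,F_{B,d}(u_d)\big),\qquad C(u)=\sum_Bm_B\,C_*(F_B(u)).$$
This is a distribution function with the same margins as $Q$, so it is a copula.

Let $B=B(S,t)$ and $u\in G$. We compare $H_B(u)/m_B$ with $C_*(F_B(u))$. If $u_i<t_i$ for some $i\in S$, both vanish. If $u_i\ge t_i$ for all $i$ except possibly one index $j$, both equal $F_{B,j}(u_j)$. So they can differ only if $u$ is undecided, and then by at most $1$. If $r=k-2$, Lemma \ref{lem:basic}(1) gives
$$W(F_B(u))\le H_B(u)/m_B\le M(F_B(u)),$$
so they differ by at most $\kappa$ by Lemma \ref{lem:centre}. The left side of \eqref{eq:dual} is therefore at most $\theta\sum_{B=B(S,t)}m_B\,\omega(S,t)$, and the Claim completes the proof.
\end{proof}

\section{Basic technical result}\label{sec:basic}

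A signed measure of total mass one on a finite product set is \emph{$r$-local} if its marginal on any set of at most $r$ coordinates is nonnegative. As long as at most $r$ coordinates are involved, it can be treated as a probability measure.

Let $q$ be a prime and $n\in\mathbb N$. Put
$$\eta=q^{-1/3},\qquad D=q^8,\qquad m=Dn,\qquad V=\FF_q\times[n].$$
The elements of $V$ are \emph{variables}, and the $q^2n$ pairs $\lambda=(v,\sigma)\in V\times\FF_q$ are \emph{literals}. A \emph{system} specifies, for each \emph{constraint} $h\in[m]$ and each $j\in\FF_q$, a variable $v(h,j)\in\{j\}\times[n]$ and a shift $b(h,j)\in\FF_q$. Let $D_v$ be the number of constraints that involve $v$. The average of $D_v$ is $D$.

Let $\cA$ be the space of the $q^2$ affine functions $\FF_q\to\FF_q$, and let $I=[m]\times\cA$. We say that the index $i=(h,\varphi)\in I$ \emph{contains} the $q$ literals
$$\big(v(h,j),\ b(h,j)+\varphi(j)\big),\qquad j\in\FF_q .$$
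Let $A_i$ be the set of $x\in\FF_q^V$ such that $x_v=\sigma$ for all literals $(v,\sigma)$ contained in $i$. For $R\subseteq I$ put
$$X_R=\frac{|R|}{m},\qquad z_R(\lambda)=\frac qD\,\#\{i\in R:\ i\text{ contains }\lambda\}.$$
The average of $z_R$ over all literals is $X_R$.

Part (a) of the next proposition is the construction of \cite{Gri,Sch,Tul}. We include its proof for completeness.

\begin{proposition}\label{prop:system}
For every sufficiently large prime $q$ there is $\gamma>0$ such that, for all large $n$, some system has the following properties.
\begin{enumerate}
\item[(a)] There is a $\gamma n$-local signed measure $\mu$ on $\FF_q^V$, of total variation at most $q^{qm}$, such that $\sum_{\varphi\in\cA}\mu(A_{(h,\varphi)})=1$ for every $h$.
\item[(b)] For every $R\subseteq I$,
$$\avg_\lambda\,(z_R(\lambda)-X_R)_+=\avg_\lambda\,(X_R-z_R(\lambda))_+\le\eta(X_R+1).$$
\item[(c)] $\sum_vD_v^2\le8qD^2n$.
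\end{enumerate}
\end{proposition}

\begin{proof}
Choose all $v(h,j)$ and $b(h,j)$ independently and uniformly. Since $\EE D_v^2\le2D^2$, property (c) holds with probability at least $3/4$. So it suffices to prove two claims.

\medskip\noindent\textbf{Claim 1.} Property (b) holds with probability tending to one.

\medskip\noindent\emph{Proof of Claim 1.}
Fix a set $\mathcal L$ of $\theta q^2n$ literals. The $q$ literals of a fixed index are independent, and on average $q\theta$ of them lie in $\mathcal L$. Call $h$ \emph{bad} if some index $(h,\varphi)$ contains more than $q(\theta+\eta)$ literals of $\mathcal L$. By \eqref{eq:tails}, this has probability at most $q^2e^{-2\eta^2q}\le q^{-3}$. The constraints are independent, so more than $2q^{-3}m$ of them are bad with probability at most $e^{-2q^{-6}m}=e^{-2q^2n}$. With probability tending to one this happens for none of the $2^{q^2n}$ sets $\mathcal L$. In that case, for all $\mathcal L$ and $R$,
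$$\frac1{q^2n}\sum_{\lambda\in\mathcal L}z_R(\lambda)=\frac1{qm}\sum_{i\in R}\#\{\lambda\in\mathcal L:\ i\text{ contains }\lambda\}\le X_R(\theta+\eta)+\frac2q .$$
Take $\mathcal L=\{z_R>X_R\}$ and use $2/q\le\eta$. The two averages in (b) agree because $z_R$ has average $X_R$.\hfill$\blacksquare$

\medskip\noindent\textbf{Claim 2.} If $eD2^q(4\gamma)^{1/4}\le1/2$, property (a) holds with probability tending to one.

\medskip\noindent\emph{Proof of Claim 2.}
Reveal the $qt$ variables of $t$ given constraints one at a time. Each repeats an earlier one with conditional probability at most $t/n$. Hence the probability that some $t\le4\gamma n$ constraints have more than $5t/4$ repetitions is at most
$$\sum_{1\le t\le4\gamma n}\binom mt2^{qt}\Big(\frac tn\Big)^{5t/4}\le\sum_{1\le t\le4\gamma n}\Big(eD2^q\Big(\frac tn\Big)^{1/4}\Big)^t .$$
This tends to zero by dominated convergence. Assume that there are no such sets of constraints.

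Let $\cA^\perp$ be the orthogonal complement of $\cA$ in the space of functions $\FF_q\to\FF_q$. An affine function can take arbitrary values at two points, so every nonzero element of $\cA^\perp$ has at least three nonzero values. For $\xi\in(\cA^\perp)^m$, let $|\xi|$ be the number of $h$ with $\xi_h\ne0$, and put
$$\chi_\xi(x)=\exp\Big(\frac{2\pi\sqrt{-1}}{q}\sum_{h,j}\xi_h(j)\big(x_{v(h,j)}-b(h,j)\big)\Big).$$
Let $\partial\xi$ be the set of variables on which $\chi_\xi$ depends. Suppose that $t=|\xi|\le4\gamma n$. Among the pairs $(h,j)$ with $\xi_h\neq0$, at most $5t/2$ share their variable with another such pair, while at least $3t$ have $\xi_h(j)\ne0$. Therefore
\begin{equation}\label{eq:boundary}
|\partial\xi|\ge|\xi|/2 .
\end{equation}

Let $\mu$ have density $\sum_{|\xi|\le4\gamma n}\chi_\xi$ with respect to the uniform probability measure. This density is real, by the symmetry $\xi\mapsto-\xi$, and is bounded by $q^{qm}$. The marginal of $\mu$ on $S\subseteq V$ has density $\sum_{\xi\in\Xi_S}\chi_\xi$, where
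$$\Xi_S=\{\xi:\ |\xi|\le4\gamma n,\ \partial\xi\subseteq S\}.$$
By \eqref{eq:boundary}, $\Xi_\emptyset=\{0\}$, so $\mu$ has mass one. If $|S|\le\gamma n$, then \eqref{eq:boundary} gives $|\xi|\le2\gamma n$ on $\Xi_S$, so $\Xi_S$ is a group under addition. For fixed $x$, the map $\xi\mapsto\chi_\xi(x)$ is a character of this group. Its sum is $|\Xi_S|$ if it is trivial and $0$ otherwise. Thus $\mu$ is $\gamma n$-local.

Finally, let $S$ be the set of variables of a constraint $h$. Then $\Xi_S$ contains every $\xi$ supported on $h$. So the marginal on $S$ is carried by those $x$ for which $j\mapsto x_{v(h,j)}-b(h,j)$ lies in $\cA$. This set is the disjoint union of the sets $A_{(h,\varphi)}$.
\end{proof}

\section{Final step in the proof of Theorem \ref{thm:kappa}}\label{sec:kappa}

It remains to prove part (2). Take a system from Proposition \ref{prop:system}, with $n$ large in terms of $q$. We identify $I$ with $[d]$, where $d=q^2Dn$, and put
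$$L=\frac{\gamma n}{2q},\qquad\omega=\frac1{q^3D},\qquad k=\lfloor\omega L\rfloor\ge2,\qquad\delta=\delta(d,k).$$
In this section $o(1)$ denotes a quantity that tends to zero as $q\to\infty$, uniformly in such $n$. We show that $\delta\ge\kappa-o(1)$. For fixed $q$, the dimensions $d$ form an arithmetic progression and $k/d$ is bounded away from zero. So the theorem then follows from Lemma \ref{lem:basic}(2).

\subsection{The quasi-copula}
For $T\subseteq I$ define
$$g(T)=\mu\Big(\bigcap_{i\in T}A_i^c\Big),\qquad\psi(T)=\Big(1-\frac{|T|}L\Big)_+^k,\qquad f=(1-\omega)g\psi+\omega .$$
We check the hypotheses of Lemma \ref{lem:set}. Let $S,T$ be disjoint with $|S|\le k$. If $|T|\ge L$, then $\Delta_S(g\psi)(T)=0$. Otherwise we use the product rule
$$\Delta_S(g\psi)(T)=\sum_{J\subseteq S}\Delta_Jg(T)\ \Delta_{S\setminus J}\psi(T\cup J).$$
The first factor is the $\mu$-measure of $\bigcap_{i\in J}A_i\cap\bigcap_{i\in T}A_i^c$. This event depends on at most $2qL=\gamma n$ variables, so the factor is nonnegative. The second factor is nonnegative because the derivatives of $t\mapsto(1-t/L)_+^k$ up to order $k$ alternate in sign, the one of order $k-1$ being Lipschitz. Also $f(\emptyset)=1$ and $0<f(\{i\})<1$. So Lemma \ref{lem:set} gives $Q\in\cQ_{d,k}$.

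If $|T|\le L$, then $0\le g(T)\le1$ and $1-\psi(T)\le\omega|T|$. Hence
\begin{equation}\label{eq:fg}
|f(T)-g(T)|\le\omega(1+|T|).
\end{equation}

Let $U$ be a random vector whose distribution function is a copula within $\delta$ of $Q$. Put $R=\{i:U_i>f(\{i\})\}$ and $X=X_R$. Then
\begin{equation}\label{eq:miss}
|\PP(R\cap T=\emptyset)-f(T)|\le\delta\qquad\text{for all }T\subseteq I .
\end{equation}
By Proposition \ref{prop:system}(a) and \eqref{eq:fg},
\begin{equation}\label{eq:mean}
\EE X=\frac1m\sum_i\big(1-f(\{i\})\big)\le1+2\omega q^2=1+o(1).
\end{equation}

\subsection{Two constraints on $X$}
We apply \eqref{eq:miss} to two random sets $T$, chosen independently of $U$.

\medskip\noindent\textbf{Claim 1.} $p:=\PP(X\ge\sqrt\eta)\le\delta+o(1)$.

\medskip\noindent\emph{Proof of Claim 1.}
Choose a literal $\lambda=(v,\sigma)$ uniformly, and let $T$ be the set of indices that contain it. Then $|T|=qD_v$ has mean $qD$, and $|T|\le L$ for large $n$ by Proposition \ref{prop:system}(c). Every $A_i$ with $i\in T$ lies in $\{x_v=\sigma\}$, so $g(T)\ge1-\mu(x_v=\sigma)$. Hence $\EE g(T)\ge1-1/q$. By \eqref{eq:fg} and \eqref{eq:miss},
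$$\PP(R\cap T=\emptyset)\ge1-\delta-o(1).$$
On the other hand, $R\cap T=\emptyset$ means that $z_R(\lambda)=0$. If $X\ge\sqrt\eta$, Proposition \ref{prop:system}(b) bounds the proportion of such literals by $\eta(X+1)/X\le2\sqrt\eta$. Thus $\PP(R\cap T=\emptyset)\le1-p+2\sqrt\eta$.\hfill$\blacksquare$

\medskip\noindent\textbf{Claim 2.} $\EE e^{-X}\le\delta+o(1)$.

\medskip\noindent\emph{Proof of Claim 2.}
Give each variable $v$ a list of $D$ slots, and fill $\min(D,D_v)$ of them with distinct constraints that involve $v$. Choose $v$ uniformly. Then, independently for each $\sigma\in\FF_q$, choose one of its slots uniformly. If the slot holds a constraint $h$, put into $T$ the $q$ indices $(h,\varphi)$ that contain $(v,\sigma)$. Thus $|T|\le q^2$.

Consider the marginal of $\mu$ on the variables involved. If $x_v=\sigma$ and the slot chosen for $\sigma$ is filled, then by Proposition \ref{prop:system}(a) one of the events $A_i$, $i\in T$, occurs almost surely. Therefore
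$$\EE g(T)\le\avg_v\,(1-D_v/D)_+\le2\eta .$$
The last inequality is Proposition \ref{prop:system}(b) for the set $I$, for which $z_I(v,\sigma)=q^2D_v/D$ and $X_I=q^2$. By \eqref{eq:fg} and \eqref{eq:miss}, $\PP(R\cap T=\emptyset)\le\delta+o(1)$.

Given $R$ and $v$, the indices added for $\sigma$ meet $R$ with probability at most $z_R(v,\sigma)/q$. So the conditional probability of $R\cap T=\emptyset$ is at least
$$\prod_\sigma\Big(1-\frac{z_R(v,\sigma)}q\Big)_+\ge\Big(1-\frac Xq\Big)_+^q-\frac1q\sum_\sigma\big(z_R(v,\sigma)-X\big)_+ .$$
The last term has expectation at most $\eta(\EE X+1)=o(1)$. Since $(1-x/q)_+^q\to e^{-x}$ uniformly on $[0,\infty)$, the claim follows.\hfill$\blacksquare$

\medskip
Put $y=1/\kappa$. The tangent line to $e^{-x}$ at $y$ gives
$$e^{-X}\ge e^{-\sqrt\eta}\,\one[X<\sqrt\eta]+e^{-y}(1+y)\,\one[X\ge\sqrt\eta]-e^{-y}X .$$
Take expectations and use \eqref{eq:mean}, both claims and $e^{-y}(1+y)<1$. We obtain
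$$\delta\ge1-e^{-y}-\delta\big(1-e^{-y}(1+y)\big)-o(1).$$
Since $e^{-y}=2-y$, this reads $y(y-1)\delta\ge y-1-o(1)$. Hence $\delta\ge\kappa-o(1)$, and Theorem \ref{thm:kappa} is proved.

\section{Main step in the proof of Theorem \ref{thm:rate}}\label{sec:rate}

It remains to prove the lower bound. Proper bivariate quasi-copulas exist, so $\delta_2(d,1)\ge\delta_2(2,1)>0$, and we may assume $k\ge2$. We shall construct a measure $\nu$ as in Lemma \ref{lem:test} that violates a quadratic inequality valid for all integer vectors. From now on, all implied constants are absolute.

\subsection{A quadratic inequality}
For a graph with vertex set $[N]$ and edge set $E$, put
\begin{equation}\label{eq:Phi}
\Phi(z)=\sum_{v\in[N]}z_v(2-z_v)-\frac12\sum_{vw\in E}(z_v+z_w)(z_v+z_w-1).
\end{equation}
A function $\phi:\{0,1\}\to[0,\infty)$ is \emph{$\tau$-flat} if $0<\max\phi\le(1+\tau)\min\phi$.

\begin{proposition}\label{prop:graph}
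There are absolute constants $\beta,\tau,c_0\in(0,1)$ and $c_1,N_0\ge1$ such that, for every $N\ge N_0$, there are a graph on $[N]$ with at most $c_1N$ edges and a $2$-local signed measure $\mu$ on $\{0,1\}^N$ of total variation at most $e^{c_1N}$ with the following properties.
\begin{enumerate}
\item[(a)] $\int\Phi\,d\mu\ge\max_{\ZZ^N}\Phi+c_0N$.
\item[(b)] $\int\prod_v\phi_v(y_v)\,d\mu(y)\ge0$ whenever all $\phi_v$ are nonnegative and all but at most $2\beta N$ of them are $\tau$-flat.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix a large prime $q$, and take a system from Proposition \ref{prop:system} with $n=\lfloor N/(q^2D)\rfloor$. Join two indices in $I$ if they contain different literals with the same variable. There are at most $q^4\sum_vD_v^2=O(N)$ edges. If $R\subseteq I$ is an independent set, then $z_R$ is nonzero on at most one literal of each variable. So $(1-1/q)X_R\le\eta(X_R+1)$, which gives $|R|\le m/2$. Add $N'=N-|I|$ isolated vertices.

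For $z\in\ZZ^N$, the value $\Phi(z)$ is at most the size of $\{v:z_v=1\}$ minus the number of edges inside this set. Deleting one end of each such edge leaves an independent set. Hence $\Phi(z)\le m/2+N'$.

Let $\mu_0$ be the image of the measure in Proposition \ref{prop:system}(a) under $y_i=\one_{A_i}(x)$, with $y_v=1$ at the added vertices. It has total variation $e^{O(N)}$, and it is $4\beta N$-local for some absolute $\beta>0$. Adjacent indices have disjoint events, so $\int\Phi\,d\mu_0=m+N'$. Let $\mu=(1-\theta)\mu_0+\theta\mu_1$, where $\mu_1$ is the uniform probability measure. We have $\Phi=O(N)$ on $\{0,1\}^N$ and $m\ge N/(2q^2)$. So (a) holds for small absolute constants $\theta,c_0>0$.

In (b) we may assume that no $\phi_v$ vanishes identically. Scale the flat functions to have minimum $1$ and the others to have maximum $1$. Write each flat function as $1+e_v$ with $0\le e_v\le\tau$, and expand the product. A term with at most $2\beta N$ factors $e_v$ is a nonnegative function of at most $4\beta N$ coordinates, so its $\mu_0$-integral is nonnegative. The other terms add up to at most $2^N\tau^{2\beta N}$ at every point. Thus
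$$\int\prod_v\phi_v\,d\mu_0\ge-\big(2e^{c_1}\tau^{2\beta}\big)^N .$$
The product is at least $1$ at some point, so its $\mu_1$-integral is at least $2^{-N}$. Now choose $\tau$ with $4e^{c_1}\tau^{2\beta}\le\theta$.
\end{proof}

\subsection{Parameters}
We use a small absolute constant $\zeta>0$ and a large absolute constant $\rho$, chosen in this order. Put
$$s=d-k=\varepsilon d,\qquad\Lambda=\log(2/\varepsilon),\qquad L=\lceil\rho\Lambda\rceil,\qquad N=\Big\lfloor\frac{\beta s}{16L}\Big\rfloor .$$
In the rest of this section we assume $N\ge N_0$. Let $K=\lfloor d/N\rfloor$, $d'=KN$ and $s'=\lceil s/2\rceil$. Then $d'\le d$ and
\begin{equation}\label{eq:param}
d'-k\ge s'\ge\frac{8LN}\beta,\qquad\rho\log2\le L\le K\le\frac{32L}{\beta\varepsilon}=O\big(Le^{L/\rho}\big).
\end{equation}
By Lemma \ref{lem:basic}(2), it suffices to bound $\delta_2(d',k)$ from below.

\begin{lemma}\label{lem:disperse}
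There is a map $\Gamma:[d']\times[L]\to[N]$ that takes each value $KL$ times and satisfies
$$\#\{(i,t)\in F\times[L]:\ \Gamma(i,t)\in Y\}\ge\beta s'L/2$$
for all $F\subseteq[d']$ and $Y\subseteq[N]$ with $|F|=s'$ and $|Y|\ge\beta N$.
\end{lemma}

\begin{proof}
Split $[d']$ into $K$ groups of size $N$. On each group and for each $t$, let $\Gamma(\cdot,t)$ be an independent uniform bijection onto $[N]$. For fixed $F$ and $Y$, the count is a sum of independent hypergeometric variables, and its mean is at least $\beta s'L$. So it is too small with probability at most $e^{-\beta s'L/8}$. There are at most $2^N(ed/s')^{s'}\le(4e/\varepsilon)^{s'}$ pairs $(F,Y)$. For large $\rho$, the union bound is less than one.
\end{proof}

\subsection{The encoding}
Divide each dyadic interval $(2^{-j},2^{1-j}]$, $j\ge1$, into $4L$ equal intervals, open on the left and closed on the right. Label them by the pairs $(t,x)$, where $t\in[L]$ and $x$ runs through the list $-1,0,0,1$. For a uniform point of $(0,2^{-j}]$, with any $j\ge0$, the two parts of the label are independent. The part $t$ is uniform and the part $x$ has law $\pi_1$, where
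$$\pi_n(z)=4^{-n}\binom{2n}{n+z}.$$
A sum of $n$ independent copies of $x$ has law $\pi_n$. For $n\ge1$ and $|z|\le n$ we have
\begin{equation}\label{eq:pi}
\frac{\pi_n(z+1)}{\pi_n(z)}=\frac{n-z}{n+z+1},\qquad\pi_n(0)\ge\pi_n(1)\ge\frac1{2(n+1)},\qquad\pi_n(z)\le e^{-z^2/n}.
\end{equation}
The inequalities follow from $\binom{2n}n\ge4^n/(2n)$ and from \eqref{eq:tails}.

For $u\in(0,1]^{d'}$, let $(t_i,x_i)$ be the label of $u_i$. We say that coordinate $i$ is \emph{sent to} the vertex $\Gamma(i,t_i)$. Let $n_v$ be the number of coordinates sent to $v$, and let $S_v$ be the sum of their values $x_i$. For $y\in\{0,1\}^N$, let $P_y$ be the measure with Lebesgue density
\begin{equation}\label{eq:density}
\prod_{v:\,n_v\ge1}\frac{\one[S_v=y_v]}{\pi_{n_v}(y_v)} .
\end{equation}
It is a probability measure, which can be described as follows. The parts $t_i$ and the dyadic intervals containing the $u_i$ have the same joint law as under Lebesgue measure $\Leb$. Given these, the groups of values $x_i$ sent to different vertices are independent, and a nonempty group at $v$ is conditioned to have sum $y_v$.

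With $\mu$ from Proposition \ref{prop:graph}, define
$$\nu_0=\sum_y\mu(\{y\})P_y,\qquad\nu=\Big(1-\frac\zeta K\Big)\nu_0+\frac\zeta K\,\Leb .$$

\begin{proposition}\label{prop:positive}
If $\rho$ is large enough in terms of $\zeta$, then $\nu(B)>0$ for every box $B$ of order at most $k$.
\end{proposition}

\begin{proof}
Let $U$ be uniform on $B=\prod_i(a_i,b_i]$. By \eqref{eq:param}, there is a set $F$ of $s'$ coordinates with $a_i=0$. Call a coordinate $i$ \emph{free} if $i\in F$ and $U_i\le b_i'$, where $b_i'$ is the largest number $2^{-j}$ not exceeding $b_i$. Each $i\in F$ is free with probability at least $1/2$. Given that it is free, its label has the law described above.

Condition on the set of free coordinates, on all $t_i$, and on the $x_i$ of the coordinates that are not free. The remaining $x_i$ are independent with law $\pi_1$. Let $r_v$ be the number of free coordinates sent to $v$, and let $\sigma_v$ be the sum of $x_i$ over the other coordinates sent to $v$. The conditional expectation of \eqref{eq:density} is $\prod_v\phi_v(y_v)$, where
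$$\phi_v(z)=\frac{\pi_{r_v}(z-\sigma_v)}{\pi_{n_v}(z)}\quad\text{if }n_v\ge1,\qquad\phi_v=1\quad\text{if }n_v=0.$$
Therefore
$$\frac{\nu_0(B)}{\Leb(B)}=\EE\,\mathcal I,\qquad\mathcal I:=\int\prod_v\phi_v(y_v)\,d\mu(y).$$
By \eqref{eq:pi}, $\phi_v\le2(n_v+1)$. Since $\sum_vn_v=KN$, the arithmetic--geometric mean inequality gives $\prod_v2(n_v+1)\le(2K+2)^N$. So in all cases
$$|\mathcal I|\le\Theta^N,\qquad\Theta:=e^{c_1}(2K+2).$$
Call $v$ \emph{exposed} if $r_v<L$, and \emph{tilted} if $r_v\ge L$ and $|\sigma_v|>\tau r_v/10$. We may assume $L\ge20/\tau$. There are three cases.

\medskip\noindent\textbf{Case 1:} at least $\beta N$ vertices are exposed. For a fixed set $Y$ with $|Y|\ge\beta N$, the variable $\sum_{v\in Y}r_v$ is a sum of independent indicators. By Lemma \ref{lem:disperse} and \eqref{eq:param}, its mean is at least $\beta s'/4\ge2LN$. If all vertices of $Y$ are exposed, it is less than $LN$. By \eqref{eq:tails} and the union bound, this case has probability at most $(2e^{-L/4})^N$.

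\medskip\noindent\textbf{Case 2:} at least $\beta N$ vertices are tilted. At a tilted vertex, $|z-\sigma_v|\ge\tau r_v/20$ for $z\in\{0,1\}$. So $\phi_v\le2(n_v+1)e^{-\tau^2L/400}$ by \eqref{eq:pi}. Hence $|\mathcal I|\le(\Theta e^{-\beta\tau^2L/400})^N$.

\medskip\noindent\textbf{Case 3:} neither of the above. Then all but at most $2\beta N$ vertices satisfy $n_v\ge r_v\ge20/\tau$ and $|\sigma_v|\le\tau r_v/10$. At each of them,
$$\frac{\phi_v(1)}{\phi_v(0)}=\frac{r_v+\sigma_v}{r_v-\sigma_v+1}\cdot\frac{n_v+1}{n_v}\in\Big[\frac1{1+\tau},\,1+\tau\Big].$$
So $\mathcal I\ge0$ by Proposition \ref{prop:graph}(b).

\medskip
Combining the cases, we get
$$\frac{\nu_0(B)}{\Leb(B)}\ge-\big(2\Theta e^{-L/4}\big)^N-\big(\Theta e^{-\beta\tau^2L/400}\big)^N .$$
By \eqref{eq:param}, $K\Theta=O(L^2e^{2L/\rho})$ and $L\ge\rho\log2$. So for large $\rho$, independently of $d$ and $k$, both numbers in parentheses are at most $\zeta/(4K)$. Then $\nu(B)\ge\zeta\,\Leb(B)/(2K)>0$.
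\end{proof}

\subsection{The violated inequality}
Let $J=\lceil\log_2(K/\zeta)\rceil$. Let $\ell_v(u)$ be the sum of $x_i$ over the coordinates that satisfy $u_i>2^{-J}$ and are sent to $v$. This function is integer valued on all of $[0,1]^{d'}$. It is a signed sum of $2KLJ$ indicators of intervals, so it is a step sum of length at most $4KLJ$. Write $\ell=(\ell_v)_{v\in[N]}$.

\begin{proposition}\label{prop:violate}
If $e^{-K}\le\zeta$, then $\int\Phi(\ell)\,d\nu=\int\Phi\,d\mu+O(\sqrt\zeta\,N)$. The implied constant does not depend on $\zeta$ or $\rho$.
\end{proposition}

\begin{proof}
Let $Z_v$ be the number of coordinates that satisfy $u_i\le2^{-J}$ and are sent to $v$. Under $P_y$, both $n_v$ and $Z_v$ are sums of independent indicators, with means $K$ and $K2^{-J}\le\zeta$. If $n_v\ge1$, then $|\ell_v-y_v|\le Z_v$. If $n_v=0$, then $|\ell_v-y_v|\le1$. Hence
$$\int(\ell_v-y_v)^2\,dP_y\le e^{-K}+\zeta+\zeta^2\le3\zeta .$$
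Let $\Psi$ be one of the $O(N)$ summands in \eqref{eq:Phi}. By the Cauchy--Schwarz inequality,
$$\int\Psi(\ell)\,dP_y-\Psi(y)=O(\sqrt\zeta).$$
The law of $(\ell_v,\ell_w)$ under $P_y$ depends only on $(y_v,y_w)$. So the left side is a function of at most two coordinates of $y$. Since $\mu$ is $2$-local, its $\mu$-integral is also $O(\sqrt\zeta)$. Summing over $\Psi$ gives
$$\int\Phi(\ell)\,d\nu_0=\int\Phi\,d\mu+O(\sqrt\zeta\,N),$$
and both integrals are $O(N)$. Under Lebesgue measure, $\ell_v$ is a sum of independent centred variables and has variance at most $K$. So $\int\Phi(\ell)\,d\Leb=O(KN)$, and passing from $\nu_0$ to $\nu$ changes the integral by $O(\zeta N)$.
\end{proof}

Fix $\zeta$ so that the error in Proposition \ref{prop:violate} is at most $c_0N/2$. Then fix $\rho$ so large that $e^{-K}\le\zeta$ and that Lemma \ref{lem:disperse} and Proposition \ref{prop:positive} hold. Let $P$ be the probability measure that Lemma \ref{lem:test} gives for $\nu$. Since $\ell$ is integer valued, $\int\Phi(\ell)\,dP\le\max_{\ZZ^N}\Phi$. By Proposition \ref{prop:graph}(a),
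$$\frac{c_0N}2\le\int\Phi(\ell)\,d\nu-\int\Phi(\ell)\,dP=O\big(N(KLJ)^2\,\delta_2(d',k)\big).$$
We have $K=O(\Lambda/\varepsilon)$, $L=O(\Lambda)$ and $J=O(\Lambda)$. Hence $\delta_2(d,k)\ge\delta_2(d',k)\ge c\varepsilon^2/\Lambda^6$. This proves Theorem \ref{thm:rate} when $N\ge N_0$.

\section{The remaining values of $k$}\label{sec:remaining}

When $N<N_0$, it is enough to use the smallest class in the chain above $\cC_d$.

\begin{proposition}\label{prop:last}
There is an absolute constant $c>0$ such that $\delta_2(d,d-1)\ge c/(d\log d)^2$ for all $d\ge3$.
\end{proposition}

\begin{proof}
First apply Lemma \ref{lem:set} with $k=d-1$, $f(\emptyset)=1$, $f(\{i\})=1/(d-1)$ and $f(T)=0$ for $|T|\ge2$. A probability space cannot contain $d$ almost surely disjoint events of probability $1/(d-1)$. So $\delta_2(d,d-1)>0$ for every $d\ge3$, and we may assume that $d$ is large.

Let $\Omega=\bigcup_{j\ge0}(\frac{15}{16}2^{-j},2^{-j}]$. This set has measure $1/8$, and it fills a proportion between $1/15$ and $1/8$ of every interval $(0,b]\subseteq(0,1]$. Under Lebesgue measure, $S(u)=\sum_i\one_\Omega(u_i)$ is binomial with parameters $d$ and $1/8$. Put $p_j=\Leb(S=j)$ and $m=\lfloor d/8\rfloor$. Then
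$$\frac{p_{m-1}}{p_m}=\frac{7m}{d-m+1}\le1,\qquad\frac12\le\frac{p_{m+1}}{p_m}=\frac{d-m}{7(m+1)}\le1 .$$
Define $r(m-1)=1/7$, $r(m)=-1$, $r(m+1)=14$, and $r(j)=0$ otherwise. The number $Z=\sum_jr(j)p_j$ lies between $6p_m$ and $14p_m$. Let $\nu_0$ have density $r(S)/Z$. It has mass one and total variation at most $4/3$.

For all $j$ and all $\theta\in[1/15,1/8]$, we have $(1-\theta)r(j)+\theta\,r(j+1)\ge0$. A box $B$ of order at most $d-1$ has a side of the form $(0,b]$. Integrating over this side first shows that $\nu_0(B)\ge0$. So Lemma \ref{lem:test} applies to $\nu=(1-d^{-3})\nu_0+d^{-3}\Leb$. However,
$$\int(S-m-1)^2\,d\nu_0=\frac{\frac47p_{m-1}-p_m}Z\le-\frac3{98}.$$

Let $J=\lceil4\log_2d\rceil$ and $\ell(u)=\sum_i\one[u_i\in\Omega,\ u_i>2^{-J}]-m-1$. This is a step sum of length at most $3dJ$. Under Lebesgue measure and given $S$, the probability that $\ell\ne S-m-1$ is at most $d2^{-J}\le d^{-3}$. Both $|\ell|$ and $|S-m-1|$ are at most $d$. Hence
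$$\int\ell^2\,d\nu\le-\frac3{98}+O(1/d)\le-\frac1{50}$$
for large $d$. Since $\int\ell^2\,dP\ge0$ for every probability measure $P$, Lemma \ref{lem:test} gives $(3dJ)^2\delta_2(d,d-1)\ge1/50$.
\end{proof}

Return to the notation of Section \ref{sec:rate} and suppose that $N<N_0$. Then $s=O(\Lambda)$, so $d=O(\Lambda/\varepsilon)$ and $\log d=O(\Lambda)$. By Lemma \ref{lem:basic}(2) and Proposition \ref{prop:last},
$$\delta_2(d,k)\ge\delta_2(d,d-1)\ge c'\varepsilon^2/\Lambda^4$$
with an absolute constant $c'>0$. Since $\Lambda\ge\log2$, this completes the proof of Theorem \ref{thm:rate}.

\section{Concluding remarks and future research}

In high dimension, the class $\cQ_{d,k}$ is uniformly close to the copulas exactly when $k=d-o(d)$, and it is as far from them as the class of all quasi-copulas exactly when $k=o(d)$. Three questions remain open.

First, the bounds in Theorem \ref{thm:rate} differ by a power of $\log(2/\varepsilon)$. We have not optimized this power, and we do not know whether any logarithm is needed. The simplest case is $k=d-1$, where the distance lies between constant multiples of $(d\log d)^{-2}$ and $d^{-2}$.

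Second, for fixed $0<\alpha<1$, the limit points of $\delta(d,\lfloor\alpha d\rfloor)$ lie in $(0,\kappa(1-\alpha)^2]$. We do not know whether the limit exists.

Third, the constructions in Sections \ref{sec:kappa} and \ref{sec:rate} use random choices. It would be interesting to find an explicit family of $k$-increasing quasi-copulas, with $k\to\infty$, whose distance from the copulas tends to $\kappa$.

\end{document}
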